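\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{\top}
\newcommand{\sint}{\mathbin{\scriptstyle\bullet}}
\newcommand{\TB}{\overline{\Theta}}
\newcommand{\TBK}{\overline{\Theta(K)}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{When Is Convexity Needed in\\ Cone-Constrained Markowitz Problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
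\noindent
The continuous-time Markowitz problem is known to be solvable in very general
markets if strategies are restricted to a closed convex cone. We show that
convexity is \emph{necessary} for this. For every nonconvex closed cone, there
is a complete Brownian market, with constant volatility and with all
exponential moments of the mean-variance tradeoff, in which no optimal strategy
exists. We then find the exact \emph{threshold} beyond which convexity can be
dropped. If prices are continuous and the opportunity process $L$ satisfies
$\int_0^1\log P[\inf_tL_t\le y]\,dy=-\infty$, an optimal strategy exists in
feedback form, and $L$ is the only solution of the Bellman equation with that
property. Every tail bound with a finite logarithmic integral admits
counterexamples to both assertions. If prices can jump, no strictly positive
tail bound guarantees existence.
\end{abstract}

\section{Introduction}
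Many restrictions on a mean-variance investor say that the portfolio must lie
in a closed cone. A ban on short sales gives a convex cone, whereas permission
to hold at most $k$ out of $d$ assets gives a nonconvex one. Czichowsky and
Schweizer \cite{CS} analyse the resulting \emph{Markowitz problem} in a general
semimartingale market. Neither their closedness theorem for terminal gains nor
their description of optimal strategies uses convexity, but their existence
result does. We ask for which cones, and in which markets, the problem has a
solution.

There are good reasons to expect that convexity plays no role. The candidate
strategy comes from a finite-dimensional minimisation, which only needs a closed
set, and for continuous prices its wealth solves a linear equation. With bounded
coefficients, this does give an optimal strategy for every closed cone; see Hu
and Zhou \cite{HZ}. Our first result is that the expectation is nevertheless
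wrong for \emph{every} nonconvex cone. Theorem \ref{T:exp} provides a complete
Brownian market without an optimal strategy, although the density of its
martingale measure has moments of all orders. So solvability of all Markowitz
problems characterises the convex cones.

Our second result locates the boundary between these two situations. Let
$\Lambda$ be the opportunity process of the unconstrained market, so that
$1/\Lambda_t-1$ is the square of the best Sharpe ratio available from time $t$
on. For continuous prices, existence holds for all cones as soon as
\[
\int_0^1\log P\Big[\inf_{0\le t\le T}\Lambda_t\le y\Big]\,dy=-\infty,
\]
and no weaker condition on this tail is sufficient, even for a single nonconvex
cone. The precise statement is Corollary \ref{C:main}. For instance, if $\varrho$
denotes the supremum over time of the best Sharpe ratio, it is enough that
$E[\exp(\ve\varrho^2)]<\infty$ for some $\ve>0$, but not that
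$E[\exp(\varrho^p)]<\infty$ for all $p<2$. The same integral gives a sharp
uniqueness class for the backward stochastic differential equation (BSDE) of the
opportunity process. This appears to be new even for one asset and no
constraints.

The obstruction to existence is a loss of mass. In our examples, two directions
in the cone are almost equally good. The better one produces a doubling-type
strategy if it is followed for ever, and switching to the other one repairs
this. The later the switch, the less it costs, and so there is no best time to
make it. In the positive direction, we average stopped versions of one strategy,
an operation which every cone allows. The logarithmic integral tells us when
such averages converge.

Section \ref{S:form} sets up the problem and recalls what we need from
\cite{CS}. Existence and uniqueness are proved in Section \ref{S:dp}. Section
\ref{S:non} states the negative results and reduces them to a common criterion,
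which is verified by explicit constructions in Section \ref{S:proofs}. The
literature is discussed in Section \ref{S:lit}.

\section{Formulation of the problem and preliminaries}\label{S:form}
We work on a filtered probability space with the usual conditions and a finite
horizon $T$. Except in Theorem \ref{T:jump}, discounted prices are given by a
\emph{continuous} $\R^d$-valued semimartingale $S=S_0+M+A$. Write
$\langle M\rangle=c\sint B$ and $A=b\sint B$ with a predictable increasing
process $B$. Given a bounded semimartingale $\ell$, we choose $B$ so that the
predictable finite variation part of $\ell$ is $b^\ell\sint B$, and that
$\langle\ell^c\rangle=c^\ell\sint B$ and
$\langle M,\ell^c\rangle=c^{S\ell}\sint B$. Relations between such rates are
understood $P\otimes B$-a.e. A predictable $\vt$ is $S$-integrable if and only
if $\int_0^T(\vt^\T c\vt+|\vt^\T b|)\,dB<\infty$ a.s.

The constraint is a predictable correspondence $K$ whose values are nonempty
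closed cones, not necessarily convex. Let $\Pi$ be the orthogonal projection
with kernel $\{\psi\,|\,c\psi=0,\ b^\T\psi=0\}$. As in Theorem 2.16 of
\cite{CS}, \textbf{we always assume that $\Pi K$ is closed}. This is automatic
if $c$ is invertible or $K$ is a finite union of polyhedral cones.

Let $\Theta(K)$ be the set of $K$-valued predictable $\vt$ for which
$\int_0^T\vt^\T c\vt\,dB+(\int_0^T|\vt^\T b|\,dB)^2$ is integrable. Following
\cite{CS}, a $K$-valued $S$-integrable $\vt$ is \emph{admissible}, written
$\vt\in\TBK$, if there are $\vt^n\in\Theta(K)$ with
$\vt^n\sint S_T\to\vt\sint S_T$ in $L^2$ and
$\vt^n\sint S_\tau\to\vt\sint S_\tau$ in probability for each stopping time
$\tau$. For $K\equiv\R^d$, we write $\Theta$ and $\TB$. With
$X(\vt):=1-\vt\sint S$, the problem is to
\begin{equation}\label{P}
\text{minimise } E[X_T(\vt)^2]\text{ over }\vt\in\TBK .
\end{equation}
A gain $G$ with positive mean and variance satisfies
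\[
\min_{s\ge0}E[(1-sG)^2]=\big(1+E[G]^2/\mathrm{Var}[G]\big)^{-1}.
\]
So if the infimum in \eqref{P} lies in $(0,1)$, it is attained if and only if the
maximal Sharpe ratio is attained. By scaling, this is in turn equivalent to the
solvability of either usual form of the Markowitz problem.

\begin{prop}[{\cite[Propositions 3.1, 3.2 and Theorem 2.16]{CS}}]\label{P:CS}
\textbf{1)} There is a $[0,1]$-valued RCLL submartingale $L$, the
\emph{opportunity process}, such that
\[
L_\tau=\essinf\big\{E[X_T(\vt)^2\,|\,\F_\tau]\ \big|\ \vt\in\TBK,\
\vt=0\text{ on }\llbracket0,\tau\rrbracket\big\}
\]
for all stopping times $\tau$. The infimum in \eqref{P} is $E[L_0]$. For
$\vt\in\TBK$, the process $X(\vt)^2L$ is a submartingale if $X(\vt)\ge0$ or if
$K\equiv\R^d$.

\textbf{2)} If $K$ is convex and $S$ has an equivalent local martingale measure
(ELMM) with density in $L^2$, then \eqref{P} has a solution.
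\end{prop}

Our $L$ is called $L^-$ in \cite{CS}. We write $\Lambda$ for the opportunity
process of $K\equiv\R^d$, so that $\Lambda\le L$. For any process $\ell$, set
$\ell_*:=\inf_{0\le t\le T}\ell_t$. If $\ell$ is a bounded semimartingale with
$\ell_*>0$ a.s., define
\[
\beta:=b+c^{S\ell}/\ell_-,\qquad g(\psi):=\psi^\T c\psi-2\psi^\T\beta .
\]
Then $\ell_-g$ is the function $\mathfrak g^-$ of \cite{CS}.

\begin{defi}
Let $\ell$ be a $[0,1]$-valued semimartingale with $\ell_*>0$ a.s.\ and
$\ell_T=1$. We call $\ell$ a \emph{solution of the Bellman equation} if
\begin{equation}\label{Bell}
b^\ell+\ell_-\inf_{\psi\in K}g(\psi)=0,
\end{equation}
and a \emph{subsolution} if the left-hand side is nonnegative.
\end{defi}

Equation \eqref{Bell} is the drift form of the BSDE in Section 6.2 of \cite{CS}.

\begin{lemma}\label{L:sub}
Let $\ell$ be a bounded semimartingale with $\ell_*>0$, let $\vt$ be
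$S$-integrable and $X=X(\vt)$. Then $j:=(X^+)^2\ell$ has the drift rate
\begin{equation}\label{drift}
b^j=\one_{\{X>0\}}X^2\big(b^\ell+\ell_-g(\vt/X)\big).
\end{equation}
If $\ell$ is a subsolution and $\vt\in\TBK$, then $j$ is a submartingale and
\begin{equation}\label{lower}
E[X_T^2]\ge E[j_T]=E[\ell_0]+E\Big[\int_0^Tb^j\,dB\Big].
\end{equation}
In particular, every subsolution satisfies $\ell\le L$.
\end{lemma}
\begin{proof}
The product rule and $d(X^+)^2=2X^+dX+\one_{\{X>0\}}d\langle X\rangle$ give
\eqref{drift}. For a subsolution and $K$-valued $\vt$, the process $j$ is thus a
local submartingale. If $\vt\in\Theta(K)$, it has an integrable supremum, so that
$0\le j_\tau\le E[j_T|\F_\tau]$ for all $\tau$. This inequality passes to the
limit along approximating sequences. Hence $j$ is of class (D) for every
$\vt\in\TBK$, and the assertions follow.
\end{proof}

\section{Dynamic programming and existence}\label{S:dp}
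We say that a nonnegative adapted RCLL process $\ell$ satisfies the
\emph{logarithmic integral condition} if
\begin{equation}\label{LI}
\int_0^1\log P[\ell_*\le y]\,dy=-\infty. \tag{LI}
\end{equation}
This forces $\ell_*>0$ a.s. It holds if $\ell$ is bounded away from $0$. By
Markov's inequality, it also holds if $E[\Phi(1/\ell_*)]<\infty$ for an
increasing $\Phi\ge1$ with $\int_1^\infty t^{-2}\log\Phi(t)\,dt=\infty$. The
condition enters our arguments through the following admissibility criterion.

\begin{lemma}\label{L:adm}
Let $\ell$ satisfy \eqref{LI}. Suppose that $\vt$ is $K$-valued and
$S$-integrable and that $X=X(\vt)$ satisfies $X_T\in L^2$ and
$C:=\sup_\tau E[X_\tau^2\ell_\tau]<\infty$, where $\tau$ runs through all
stopping times. Then $\vt\in\TBK$.
\end{lemma}
\begin{proof}
1) If $X$ is bounded, we stop $\vt$ when
$\int(\vt^\T c\vt+|\vt^\T b|)\,dB$ reaches $n$. This gives strategies in
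$\Theta(K)$ which agree with $\vt$ outside sets of vanishing probability, and
their terminal gains converge in $L^2$ by bounded convergence.

2) We may therefore assume that $H_k:=\{\sup_t|X_t|\ge2^k\}$ has positive
probability for every $k\ge1$. Put $w_k:=4^kP[H_k]$. We claim that
\begin{equation}\label{cap}
\sum_k1/w_k=\infty .
\end{equation}
Let $F(y):=P[\ell_*\le y]$ and $y_k:=\sup\{y\in(0,1]\,|\,F(y)\le4^{-k}\}$, with
$\sup\emptyset:=0$. Then
\[
\sum_ky_k=\int_0^1\#\{k\ge1\,|\,F(y)\le4^{-k}\}\,dy
\ge\int_0^1\Big(\log_4\frac1{F(y)}-1\Big)dy=\infty .
\]
Let $\tau_k:=\inf\{t\,|\,|X_t|\ge2^k\}\wedge T$. We have
$P[\ell_*<y_k]\le4^{-k}$, and $X_{\tau_k}^2\ell_{\tau_k}\ge4^ky_k$ on
$H_k\cap\{\ell_*\ge y_k\}$. So $y_kw_k\le1+C$, which proves \eqref{cap}.

3) Given $m$, choose $m'$ with $\Sigma:=\sum_{k=m}^{m'}1/w_k\ge m$ and set
\[
\mu_k:=\frac1{\Sigma w_k},\qquad
\vt^m:=\sum_{k=m}^{m'}\mu_k\one_{\llbracket0,\tau_k\rrbracket}\vt .
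\]
As a nonnegative multiple of $\vt$, this strategy is $K$-valued. It has bounded
gains, agrees with $\vt$ outside $H_m$, and satisfies
\[
|X_T-X_T(\vt^m)|\le|X_T|\one_{H_m}+\sum_{k=m}^{m'}\mu_k2^k\one_{H_k}.
\]
The first term tends to $0$ in $L^2$. Because the $H_k$ decrease, the second
moment of the sum is at most
\[
2\sum_{j\le k}\mu_j\mu_k2^{j-k}w_k=\frac2\Sigma\sum_{j\le k}\mu_j2^{j-k}\le\frac4m .
\]
Applying step 1) to each $\vt^m$ now gives an approximating sequence for $\vt$.
\end{proof}

We next construct the candidate strategy.

\begin{lemma}\label{L:min}
Let $\ell$ be a subsolution, $a:=-\inf_{K}g\ge0$ and $r(\psi):=g(\psi)+a$. Then
$\int_0^Ta\,dB<\infty$ a.s.\ and
\begin{equation}\label{coerc}
\psi^\T c\psi+|\psi^\T b|\le5\big(a+r(\psi)\big)+c^\ell/\ell_-^2
\qquad\text{for all }\psi\in K.
\end{equation}
There is a predictable minimiser of $g$ over $K$, and every such minimiser is
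$S$-integrable.
\end{lemma}
\begin{proof}
A Castaing representation of $K$ shows that $a$ is predictable, and
$a\le b^\ell/\ell_-$ gives its integrability. The inequality $g(\psi/2)\ge-a$
can be rewritten as $\psi^\T c\psi\le2(a+r(\psi))$. Since
$2\psi^\T\beta=\psi^\T c\psi+a-r(\psi)$, we get
$|\psi^\T\beta|\le\frac32(a+r(\psi))$. Together with the Kunita--Watanabe bound
$2|\psi^\T c^{S\ell}|/\ell_-\le\psi^\T c\psi+c^\ell/\ell_-^2$, this yields
\eqref{coerc}.

Because $c\psi=0$ implies $\psi^\T c^{S\ell}=0$, we have $g(\psi)=g(\Pi\psi)$.
On the range of $\Pi$, the map $\psi\mapsto(\psi^\T c\psi)^{1/2}+|\psi^\T b|$ is
a norm. So $\Pi K\cap\{g\le0\}$ is compact by \eqref{coerc}, and the infimum is
attained. The closed-valued correspondence $K\cap\{g=-a\}$ is predictable and
hence has a predictable selector; see Propositions 2.4--2.6 in \cite{CS}.
Finally, \eqref{coerc} with $r=0$ gives $S$-integrability.
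\end{proof}

In \cite{CS}, the Bellman equation is derived from the existence of optimal
strategies. We need to argue in the opposite direction.

\begin{prop}\label{P:Bell}
If $L_*>0$ a.s., then $L$ solves the Bellman equation.
\end{prop}
\begin{proof}
1) Let $\psi$ be bounded, predictable and $K$-valued, and $X:=\E(-\psi\sint S)$.
Then $X\psi$ is locally in $\Theta(K)$, so that $X^2L$ is a local submartingale
by Proposition \ref{P:CS}. Thus $b^L+L_-g(\psi)\ge0$ by \eqref{drift}. Applying
this to $\psi^i\one_{\{|\psi^i|\le n\}}$ for a Castaing representation
$(\psi^i)$ of $K$ shows that $L$ is a subsolution, i.e.\
$\delta:=b^L-L_-a\ge0$.

2) For $n\ge2$, choose $\vt^n\in\TBK$ such that $X^n:=X(\vt^n)$ has
$E[(X^n_T)^2]\le E[L_0]+n^{-3}$. Put $\sigma_n:=\inf\{t\,|\,X^n_t\le1/n\}\wedge T$
and $\psi^n:=\one_{\llbracket0,\sigma_n\rrbracket}\vt^n/X^n$. By \eqref{lower},
\begin{equation}\label{regret}
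E\Big[\int_0^{\sigma_n}\big(\delta+L_-r(\psi^n)\big)\,dB\Big]\le\frac1n .
\end{equation}
As $L_*>0$, this and \eqref{coerc} show that the random variables
$\int_0^T((\psi^n)^\T c\psi^n+|b^\T\psi^n|)\,dB$ are bounded in probability.
Hence so are
\[
\log X^n_{\sigma_n}=-\psi^n\sint M_T
-\int_0^T\Big(b^\T\psi^n+\frac12(\psi^n)^\T c\psi^n\Big)dB .
\]
But $\log X^n_{\sigma_n}=-\log n$ on $\{\sigma_n<T\}$, so that
$P[\sigma_n<T]\to0$. Now \eqref{regret} gives $\delta=0$.
\end{proof}

The following theorem assumes neither convexity nor the existence of a martingale
measure. Unlike in the verification theorem of \cite{CS}, the admissibility of
the candidate strategy is part of the conclusion.

\begin{thm}\label{T:pos}
\textbf{1)} Let $\ell$ be a solution of the Bellman equation which satisfies
\eqref{LI}. Then $\ell=L$, and for every predictable minimiser $\widetilde\psi$
of $g$ over $K$, the strategy $\E(-\widetilde\psi\sint S)\widetilde\psi$ is
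admissible and solves \eqref{P}.

\textbf{2)} If $L$ satisfies \eqref{LI}, then \eqref{P} has a solution. If
$\Lambda$ satisfies \eqref{LI}, this holds for every $K$, and $\TBK$ consists of
all $K$-valued elements of $\TB$.
\end{thm}
\begin{proof}
1) Fix a stopping time $\tau$ and put
$\psi:=\one_{\rrbracket\tau,T\rrbracket}\widetilde\psi$ and
$X:=\E(-\psi\sint S)$, which is well defined by Lemma \ref{L:min}. By
\eqref{drift} and \eqref{Bell}, $X^2\ell-\ell^\tau$ is a local martingale which
vanishes on $\llbracket0,\tau\rrbracket$. It is bounded below and hence a
supermartingale. So $E[X_\sigma^2\ell_\sigma]\le1$ for all stopping times
$\sigma$, and $E[X_T^2|\F_\tau]\le\ell_\tau$. Lemma \ref{L:adm} gives
$X\psi\in\TBK$, and with Lemma \ref{L:sub} we obtain
\[
L_\tau\le E[X_T^2\,|\,\F_\tau]\le\ell_\tau\le L_\tau .
\]
Thus $\ell=L$, and $\tau=0$ gives optimality.

2) The first assertion follows from Proposition \ref{P:Bell}, Lemma \ref{L:min}
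and part 1), and the second from $L\ge\Lambda$. For $\vt\in\TB$, the process
$X(\vt)^2\Lambda$ is a submartingale, so that Lemma \ref{L:adm} with
$\ell=\Lambda$ gives the last one.
\end{proof}

\section{Nonexistence and sharpness}\label{S:non}
From now on, $K\subseteq\R^d$ is a fixed closed cone. By a \emph{Brownian
model}, we mean
\[
dS_t=\sigma(\lambda_t\,dt+dW_t),
\]
where $\sigma$ is a constant invertible matrix, the $d$-dimensional Brownian
motion $W$ generates the filtration, and $Z:=\E(-\lambda\sint W)$ is a
square-integrable martingale. Such a market is complete, and $Z_T$ is the density
of its unique ELMM. We say that \eqref{P} is \emph{unsolvable} if its infimum
lies in $(0,1)$ and is not attained. A \emph{tail bound} is a nondecreasing
function $F:(0,1]\to[0,1]$, and a process $\ell$ \emph{obeys} $F$ if
$P[\ell_*\le y]\le F(y)$ for all sufficiently small $y>0$.

\begin{thm}\label{T:exp}
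If $K$ is not convex, there is a Brownian model in which \eqref{P} is unsolvable
and $E[\exp(p\int_0^T|\lambda_t|^2dt)]<\infty$ for all $p<\infty$.
\end{thm}

\begin{thm}\label{T:sharp}
If $K$ is not convex and $F$ is a tail bound with $\int_0^1\log F(y)\,dy>-\infty$,
there is a Brownian model in which \eqref{P} is unsolvable and $\Lambda$ obeys $F$.
\end{thm}

Combining Theorem \ref{T:sharp} with Proposition \ref{P:CS} and Theorem
\ref{T:pos} answers our question.

\begin{cor}\label{C:main}
For a closed cone $K\subseteq\R^d$ and a tail bound $F$, the following are
equivalent:
\begin{itemize}
\item[\textbf{1)}] Problem \eqref{P} has a solution in every continuous model in
which $\Pi K$ is closed, an ELMM with density in $L^2$ exists, and $\Lambda$
obeys $F$.
\item[\textbf{2)}] $K$ is convex or $\int_0^1\log F(y)\,dy=-\infty$.
\end{itemize}
\end{cor}

The claims about $\varrho$ in the introduction follow by taking
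$F(y)=Ce^{-\ve/y}$ and $F(y)=\exp(-1/(y\log^2y))$ near $0$. Note that Corollary
\ref{C:main} concerns classes of markets; we do not claim that \eqref{LI} is
necessary in an individual one. The next two results show that the uniqueness
class in Theorem \ref{T:pos} is sharp in the same sense, and that the continuity
of $S$ is essential.

\begin{cor}\label{C:uniq}
If $F$ is a tail bound with $\int_0^1\log F(y)\,dy>-\infty$, there is a
continuous model with $d=1$, $K=\R$ and an ELMM with density in $L^2$, whose
Bellman equation has two different solutions obeying $F$.
\end{cor}

\begin{thm}\label{T:jump}
If $K$ is not convex and $F$ is any strictly positive tail bound, there is a
locally bounded semimartingale $S$ with jumps such that $\Pi K$ is closed, an ELMM
with density in $L^2$ exists, $\Lambda$ obeys $F$, and \eqref{P} is unsolvable.
\end{thm}

In Theorem \ref{T:jump}, $\Theta(K)$ and $\Pi$ are defined as before, with $c$
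the rate of the predictable covariation $\langle M\rangle$. All these results
rest on two lemmas. The first brings a nonconvex cone into a normal form. The
cone of portfolios with at most one nonzero position already has this form.

\begin{lemma}\label{L:geo}
If $K$ is not convex, then $d\ge2$ and there is an invertible matrix $U$ such
that $UK$ contains the unit vectors $e_1$ and $e_2$ and
\begin{equation}\label{normal}
x_1+x_2\le|x|\qquad\text{for all }x\in UK .
\end{equation}
\end{lemma}
\begin{proof}
By the Bunt--Motzkin theorem (see Section 2.1 in \cite{H}), a closed subset of
$\R^d$ is convex if every point has a unique nearest point in it. So some $\zeta$
has two different nearest points $p,q\in K$. As $K$ is a cone,
$\zeta^\T p=|p|^2$ and $|\zeta-p|^2=|\zeta|^2-|p|^2$, and likewise for $q$. After
scaling, we thus have $|p|=|q|=1$. Comparing with the other unit vectors in $K$
gives $\zeta^\T x\le|x|$ on $K$.

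The symmetric bilinear form
\[
Q(x,y):=\frac{x^\T y-(\zeta^\T x)(\zeta^\T y)}{1-p^\T q}
\]
has $Q(p,p)=Q(q,q)=0$ and $Q(p,q)=-1$. It is positive definite on $\zeta^\perp$
and negative at $p+q$, so that its signature is $(d-1,1)$. It is therefore
positive definite on the $Q$-orthogonal complement of $p$ and $q$. Extend $p,q$
by a $Q$-orthonormal basis of that complement, and let $Ux$ be the coordinate
vector of $x$. Then $Q(x,x)=|Ux|^2-((Ux)_1+(Ux)_2)^2$. On the convex set
$\{(Ux)_1+(Ux)_2>|Ux|\}$, we thus have $|\zeta^\T x|>|x|$. This set is connected
and contains $p+q$, so that $\zeta^\T x>|x|$ on it. Hence it does not meet $K$.
\end{proof}

Since $\vt\sint(U^\T S)=(U\vt)\sint S$, we may and do assume that $U$ is the
identity, and we look for models in which $\sigma$ is the identity as well.

We prescribe a solution $\ell$ of the Bellman equation and read off the market
from it. Let $T=2$. On $[0,1]$, choose predictable processes $\alpha\ge0$,
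$\theta\in[0,1)$ and $\kappa\in\R^d$ with
$\int_0^1(\alpha^2+|\kappa|^2)\,dt<\infty$ a.s., and a number $\ell_0\in(0,1)$,
such that
\begin{equation}\label{ell}
\ell:=\ell_0\,\E(\kappa\sint W)\exp\Big(\int\alpha^2dt\Big)
\end{equation}
does not exceed $1$. On $(1,2]$, always take $\theta=0$, $\kappa=0$ and
$\alpha^2=\log(1/\ell_1)$, so that $\ell$ increases to $\ell_T=1$. Define the
market by
\[
\lambda:=\alpha(e_1+\theta e_2)-\kappa .
\]
Then $b^\ell=\ell\alpha^2$ and $\beta=\alpha(e_1+\theta e_2)$. By \eqref{normal},
$\psi_1+\theta\psi_2\le\theta|\psi|+(1-\theta)\psi_1$ on $K$, and so
\begin{equation}\label{gap}
\alpha^2+g(\psi)\ge\theta(|\psi|-\alpha)^2+(1-\theta)|\psi-\alpha e_1|^2
\qquad\text{for }\psi\in K .
\end{equation}
Hence $\ell$ solves the Bellman equation, with the unique minimiser $\alpha e_1$.
The competitor $\alpha e_2$ has $\alpha^2+g(\alpha e_2)=2(1-\theta)\alpha^2$. For
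a predictable set $D$, put $\psi^D:=\alpha(\one_{D^c}e_1+\one_De_2)$ and
$X^D:=\E(-\psi^D\sint S)$. Then
\begin{equation}\label{XD}
(X^D)^2\ell=\ell_0N^D\exp\Big(2\int\one_D(1-\theta)\alpha^2dt\Big)
\end{equation}
with the positive local martingale $N^D=\E((\kappa-2\psi^D)\sint W)$. For
$D=\emptyset$, we write $V:=X^\emptyset$ and $N:=N^\emptyset=V^2\ell/\ell_0$.

\begin{lemma}\label{L:crit}
Suppose that there are times $T_n<1$, events $G_n\in\F_{T_n}$ with $P[G_n]\to0$,
predictable sets $D_n$ and numbers $\ve_n\to0$ such that
\begin{itemize}
\item[\textbf{a)}] $\inf_nE[N_{T_n}\one_{G_n}]>0$;
\item[\textbf{b)}] $\int_0^T\one_{D_n}(1-\theta)\alpha^2dt\le\ve_n$ and
$E[(X^{D_n}_{T_n})^2\one_{G_n}]\to0$;
\item[\textbf{c)}] the strategy $\vt^n$ which equals $0$ on $G_n\times(T_n,T]$
and $X^{D_n}_-\psi^{D_n}$ elsewhere is in $\Theta(K)$.
\end{itemize}
Then the infimum in \eqref{P} equals $\ell_0$ and is not attained.
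\end{lemma}
\begin{proof}
Since $N$ is a supermartingale, $E[N_T\one_{G_n^c}]\le1-E[N_{T_n}\one_{G_n}]$. So
a) gives $E[N_T]<1$, which means that $E[V_T^2]<\ell_0$.

Suppose that $\vt\in\TBK$ and that $X=X(\vt)$ has $E[X_T^2]\le\ell_0$. By
\eqref{lower} and \eqref{gap}, we then have $E[X_T^2]=\ell_0$ and
$\vt=X\alpha e_1$ a.e.\ on $\{X>0\}$. So $X=V$ until $X$ reaches $0$, and since
$V>0$, we get $X=V$. This contradicts $E[V_T^2]<\ell_0$. Thus every admissible
strategy has a cost strictly above $\ell_0$. On the other hand, \eqref{XD} and b)
yield
\[
E[X_T(\vt^n)^2]\le\ell_0e^{2\ve_n}+E[(X^{D_n}_{T_n})^2\one_{G_n}]
\longrightarrow\ell_0 .\qedhere
\]
\end{proof}

\begin{remark}
In our Brownian models, $\vt^n$ agrees with $V\alpha e_1$ outside sets of
vanishing probability. So $X_T(\vt^n)\to V_T$ weakly in $L^2$, but not strongly.
By Mazur's lemma, convex combinations of the $\vt^n$ show that $V\alpha e_1$ is in
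$\TB$. It is also $K$-valued, but it is not in $\TBK$. Hence the last assertion of
Theorem \ref{T:pos} is sharp as well.
\end{remark}

\section{Proofs}\label{S:proofs}
It remains to choose $\alpha$, $\theta$ and $\kappa$ on $[0,1]$.

\begin{proof}[Proof of Theorem \ref{T:exp}]
1) We run the first period on the clock $u=t/(1-t)\in[0,\infty)$. This replaces
$W$ by the Brownian motion $u\mapsto\int_0^t(1-s)^{-1}dW_s$, again called $W$, and
multiplies $\alpha$, $\kappa$, $\lambda$ and all strategies by $1-t$. The
formulas of Section \ref{S:non}, the constraint and the integral of $|\lambda|^2$
are unchanged. Below, $C$ denotes finite constants. Define
\[
h(u):=1-(1+u)^{-1/4},\qquad
Y_u:=W_u+\int_0^u\big(e_1-h(v)e_2\big)\,dv
\]
and $\rho:=\inf\{u\,|\,|Y_u|\ge1+u^{2/3}\}$. Up to $\rho$, take
\[
\alpha=1,\qquad\theta=1-e^{-u},\qquad\kappa=e_1+h(u)e_2,
\]
and let all three vanish for the rest of the first period. A Gaussian tail
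estimate gives
\begin{equation}\label{tail}
P[\rho>u]\le P\big[|W^1_u+u|\le1+u^{2/3}\big]\le Ce^{-u/4}.
\end{equation}

2) For $u\le\rho$, we have $dW=dY+(\kappa-2e_1)\,du$, and so \eqref{ell} becomes
\[
\log\frac{\ell_u}{\ell_0}=Y^1_u+\int_0^uh\,dY^2-\frac12\int_0^u(1-h^2)\,dv .
\]
Since $h$ increases from $0$ to $1$, integration by parts bounds the sum of the
first two terms in absolute value by $3(1+u^{2/3})$. Moreover, $1-h(v)^2$ lies
between $(1+v)^{-1/4}$ and $2(1+v)^{-1/4}$. As $3/4>2/3$, we can fix $\ell_0$ so
small that
\begin{equation}\label{ellbd}
0\le\log(1/\ell_u)\le C(1+u)^{3/4}\qquad\text{for }u\le\rho .
\end{equation}
Up to $\rho$, we have $|\lambda|=(1+u)^{-1/4}-e^{-u}$, and the second period
contributes $\log(1/\ell_\rho)$ to the integral of $|\lambda|^2$. That integral is
thus at most $C(1+\rho)^{3/4}$, and it has all exponential moments by
\eqref{tail}. In particular, $Z$ is a martingale with moments of all orders.

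3) On the clock $u$, take $T_n:=2n$, $G_n:=\{\rho>2n\}$ and
$D_n:=\Omega\times(n,2n]$. By Girsanov's theorem,
\[
E[N_{2n}\one_{G_n}]\ge P\big[|W_v|<1+v^{2/3}\text{ for all }v\ge0\big],
\]
which is positive by the law of the iterated logarithm and the Markov property.
This is a). With the density $N^{D_n}$ instead of $N$, the process $Y$ acquires
the drift $2(e_1-e_2)$ on $(n,2n]$, up to $\rho$. Hence
\[
E[N^{D_n}_{2n}\one_{G_n}]\le P\big[|W^1_{2n}+2n|\le1+(2n)^{2/3}\big]\le Ce^{-n/2}.
\]
Together with \eqref{XD} and \eqref{ellbd}, this gives b) with $\ve_n=e^{-n}$.
Finally, $\psi^{D_n}$ and $\lambda$ are bounded on $\{\vt^n\ne0\}$, also on the
original clock; for the second period, use \eqref{ellbd} on $G_n^c$. So c) holds,
and Lemma \ref{L:crit} applies.
\end{proof}

For the sharp result, the market runs through a random number of rounds. In round
$k$, the process $\ell$ descends to a level $x_k$ and then rises to a level
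$y_k$. The probability of continuing shrinks by a fixed factor in each round,
whereas the descents remove only a summable fraction of the mass of $N$ if
$\sum y_k<\infty$. This is the counterpart of the divergent series in Lemma
\ref{L:adm}. The direction $e_2$ is competitive only in a sparse sequence of
rounds, which keeps $\Lambda$ close enough to $\ell$.

\begin{proof}[Proof of Theorem \ref{T:sharp}]
1) \emph{The levels.} Replacing $F(y)$ by $\min(F(y),y)$, we may assume that the
numbers $z_k:=\sup\{y\in(0,1]\,|\,F(y)\le e^{-k}\}$, $k\ge0$, are positive. They
are nonincreasing, and $\sum_{k\ge1}z_k\le\int_0^1\log(1/F(y))\,dy<\infty$. For
$n\ge1$, define the finite constants
\[
\gamma_n:=\sum_{j\ge n}e^{2j}\prod_{i=n}^{j-1}e^{-i/3}
=e^{2n}+e^{-n/3}\gamma_{n+1},\qquad C_n:=4e^{2n}\gamma_{n+1},
\]
and choose integers $0=k_0<k_1<k_2<\cdots$ with
\[
(C_n+C_{n+1})\sum_{k\ge k_n-1}z_k\le e^{-3n}\qquad\text{for }n\ge1 .
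\]
For $n\ge1$, set
\[
x_{k_n}:=e^{-3n},\qquad y_{k_n}:=e^{-n},\qquad
x_k:=C_{n+1}z_{k-1}\quad\text{for }k_n<k<k_{n+1}.
\]
Further, let $x_k:=e^{-3}$ for $1\le k<k_1$, let $y_0:=1/e$, and let
$y_k:=e\max(x_k,x_{k+1})$ for all remaining $k$. Then
\begin{gather}
x_k<y_k\le1/e,\qquad x_k\le y_{k-1}/e,\qquad\sum_ky_k<\infty,\label{lev1}\\
x_k\ge C_nz_{k-1}\qquad\text{for }k_{n-1}<k\le k_n,\ n\ge2 .\label{lev2}
\end{gather}

2) \emph{The rounds.} Fix $0=t_0<s_1<t_1<s_2<\cdots$ with limit $1$, and let
$\ell_0:=y_0$. Round $1$ always takes place. If round $k$ takes place, it starts
from $\ell_{t_{k-1}}=y_{k-1}$ and proceeds as follows.

\emph{Descent.} After $t_{k-1}$, take $\alpha=(s_k-t)^{-1/2}$,
$\kappa=\alpha e_1$ and $\theta=0$ until $\ell$ reaches $x_k$ or $1$. Here
$\lambda=0$, and $1/\ell$, $V$ and $N$ all evolve like $\E(-\alpha\sint W^1)$.
Unstopped, this process would tend to $0$ at $s_k$, so that the descent ends
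before $s_k$. If $\ell$ reaches $1$, the rounds are over.

\emph{Rise.} Otherwise, on $(s_k,t_k]$ take $\kappa=0$ and the constant $\alpha$
with $\alpha^2(t_k-s_k)=\log(y_k/x_k)$, so that $\ell_{t_k}=y_k$. If $k$ is none
of the $k_n$, take $\theta=0$ and go on to round $k+1$. If $k=k_n$, we call this
rise the \emph{$n$-th test} and take $\theta=\theta_n:=1-1/(10n^2)$. The variable
$\xi_n:=\alpha(W^2_{t_k}-W^2_{s_k})$ is centred normal with variance $2n$. We go
on to round $k+1$ if $\xi_n\ge-n/2$, and otherwise the rounds are over.

At all other times in $[0,1]$, the processes $\alpha$, $\theta$ and $\kappa$
vanish. Let $H_k\in\F_{t_k}$ be the event that round $k+1$ takes place. Since
$1/\ell$ is a bounded martingale during a descent, the $k$-th descent ends at
$x_k$ with conditional probability
\begin{equation}\label{prob}
\frac{x_k}{y_{k-1}}\cdot\frac{1-y_{k-1}}{1-x_k}\le\frac1e .
\end{equation}
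So $P[H_k]\le e^{-k}$. There are a.s.\ only finitely many rounds, and the model is
of the type described before Lemma \ref{L:crit}.

3) \emph{Nonexistence.} For $k=k_n$, take $T_n:=t_k$, $G_n:=H_k$ and
$D_n:=\Omega\times(s_k,t_k]$. A descent from $y_{j-1}$ to $x_j$ multiplies $N$ by
$y_{j-1}/x_j$. A rise multiplies it by a variable with mean $1$ which depends only
on the increment of $W^1$. By \eqref{prob}, \eqref{lev1} and
$P[\xi_i<-i/2]\le e^{-i/16}$,
\[
E[N_{t_k}\one_{H_k}]\ge\prod_{j\ge0}(1-y_j)\prod_{i\ge1}(1-e^{-i/16})>0,
\]
which is a). Next, $X^{D_n}=V$ up to $s_k$, and on $H_k$, the $n$-th test
multiplies $X^{D_n}$ by $\exp(-\xi_n-2n\theta_n-n)\le e^{-2n}$. Since
$\ell_{s_k}=e^{-3n}$ on $H_k$, we get
\[
E[(X^{D_n}_{t_k})^2\one_{H_k}]\le e^{-4n}e^{3n}E[V_{s_k}^2\ell_{s_k}]\le e^{-n}.
\]
So b) holds with $\ve_n=2n(1-\theta_n)=1/(5n)$. The strategy $\vt^n$ trades
during at most $2k+1$ phases. In a descent, $\lambda=0$ and $X^{D_n}$ is
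multiplied by a bounded martingale. In the other phases, $\psi^{D_n}$ and
$\lambda$ are bounded; for the second period, note that
$\ell_1\ge\min_{j\le k}x_j$ on $H_k^c$. This gives c), and so \eqref{P} is
unsolvable.

4) \emph{The martingale measure.} Let $R:=\E(-(\alpha\theta)\sint W^2)$. We have
$V\ell=\ell_0\E((\kappa-\alpha e_1)\sint W)$, and $\kappa$ is a multiple of
$e_1$. Therefore
\begin{equation}\label{Z}
Z=V\ell R/\ell_0\qquad\text{and}\qquad Z^2/\ell=NR^2/\ell_0 .
\end{equation}
The process $R$ moves only during tests, and the $n$-th test multiplies it by
$\eta_n:=\exp(-\theta_n\xi_n-n\theta_n^2)$. We have $E[\eta_n^2]\le e^{2n}$, and
$\eta_n^2\le e^{-n/3}$ on $\{\xi_n\ge-n/2\}$. So
$\chi_n:=\one_{\{\xi_n<-n/2\}}+\gamma_{n+1}\one_{\{\xi_n\ge-n/2\}}$ satisfies
\begin{equation}\label{gam}
E[\eta_n^2\chi_n]\le\gamma_n .
\end{equation}
Define a process $\Gamma$ which starts at $\gamma_1$, is constant outside the
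tests, and during the $n$-th test, if that takes place, equals
\[
\Gamma_t:=E\big[(R_{t_k}/R_t)^2\chi_n\,\big|\,\F_t\big],
\qquad s_k\le t\le t_k,\ k=k_n .
\]
Just before the $n$-th test, $\Gamma=\gamma_n$. By \eqref{gam}, $R^2\Gamma$ can
only jump downwards at the start of a test, and during the test it is a positive
martingale driven by $W^2$. So it is the product of a positive nonincreasing
process and a stochastic exponential driven by $W^2$. As $N$ is driven by $W^1$,
\eqref{Z} shows that $Z^2\Gamma/\ell$ is a supermartingale. Because
$\Gamma\ge1\ge\ell$, we get $\sup_\tau E[Z_\tau^2]<\infty$. Hence $Z$ is a
square-integrable martingale, and
\[
E[Z_T^2\,|\,\F_t]\le Z_t^2\Gamma_t/\ell_t .
\]
For $\vt\in\Theta$, and by approximation for $\vt\in\TB$, the product $ZX(\vt)$
is a martingale. If $\vt=0$ up to $t$, Cauchy--Schwarz thus gives
$Z_t^2\le E[Z_T^2|\F_t]\,E[X_T(\vt)^2|\F_t]$. We conclude that
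$\Lambda\ge\ell/\Gamma$.

5) \emph{The tail bound.} Let $k_{n-1}<k\le k_n$. During round $k$, and up to $T$
if this is the last round, we have $\ell\ge x_k$ and
$\Gamma\le\max(\gamma_n,e^{2n}\gamma_{n+1})\le C_n/2$. Thus
\begin{equation}\label{round}
\ell/\Gamma\ge2x_k/C_n
\end{equation}
at these times, and the right-hand side is at least $2z_{k-1}$ for $k>k_1$ by
\eqref{lev2}. Outside $H_{k+1}$, there are at most $k+1$ rounds. For all large
$k$, we therefore have $(\ell/\Gamma)_*>z_k$ outside $H_{k+1}$. Given a small
$y>0$, choose $k$ with $z_{k+1}<y\le z_k$. Then
\[
P[\Lambda_*\le y]\le P[(\ell/\Gamma)_*\le y]\le P[H_{k+1}]\le e^{-k-1}<F(y).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:uniq}]
Take the preceding model for the union of the two coordinate axes in $\R^2$. Keep
its filtration and consider the unconstrained market with the single asset $S^1$,
whose opportunity process we call $L^1$. In this market, $\ell$ has
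$\beta=\alpha$ and $b^\ell=\ell\alpha^2$, so that it solves the Bellman equation.
So does $L^1\ge\Lambda$, by Proposition \ref{P:Bell}. Both processes dominate
$\ell/\Gamma$ and hence obey $F$. By Proposition \ref{P:CS}, the value $L^1_0$ is
attained. The optimiser is also admissible for the two-asset problem, and so
$L_0^1>\ell_0$ by Lemma \ref{L:crit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:jump}]
We use the construction for Theorem \ref{T:sharp} with $k_n=n$, so that
$x_k=e^{-3k}$ and $y_k=e^{-k}$ for $k\ge1$. Each descent is replaced by one jump.

Fix $k$, write $x=x_k$ and $y=y_{k-1}$, and let $p=p_k\in(0,\frac12]$. There are
$v,w>0$ with
\begin{equation}\label{vw}
pxv+(1-p)w=y=pxv^2+(1-p)w^2 .
\end{equation}
Indeed, along the segment in $\R^2_+$ given by the first equation, the last
expression runs from $y^2/(1-p)<y$ to $y^2/(px)>y$. Note that $w\le2y<1$. At time
$s_k$, an independent coin is revealed. If round $k$ takes place, then with
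probability $p$, we set $\Delta S^1=1-v$ and $\ell_{s_k}=x$ and start the rise.
Otherwise, we set $\Delta S^1=1-w$ and $\ell_{s_k}=1$, and the rounds are over.
The resulting $S$ is locally bounded. At the jumps, $\Pi K$ is a cone in a line
and hence closed.

Take $\psi^D=e_1$ at the jumps, so that $X^D$ is multiplied by $v$ or $w$. By
\eqref{vw}, the processes $N^D$ defined by \eqref{XD} and $Z$ defined by
\eqref{Z} are positive local martingales, and $ZS$ is a local martingale. Now
consider any strategy and $j=(X^+)^2\ell$. If $X_{s_k-}\le0$, then
$\Delta j_{s_k}\ge0$. If $X_{s_k-}>0$ and $u:=\vt^1_{s_k}/X_{s_k-}$, the
conditional mean of $j_{s_k}$ is $X_{s_k-}^2f(u)$ with
\[
f(u)=px\big((1+u(v-1))^+\big)^2+(1-p)\big((1+u(w-1))^+\big)^2 .
\]
This convex function has $f(1)=y$, $f'(1)=0$ and $f''(1)>0$. So the jump adds a
nonnegative drift to $j$, which for $X_{s_k-}>0$ vanishes only if $u=1$. Hence the
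proofs of \eqref{lower} and of Lemma \ref{L:crit} apply as before.

The jump removes the fraction $(1-p)w^2/y\le2y_{k-1}<1$ of the mass of $N$ from
the continuing paths, and these fractions are summable. So steps 3) and 4) above
and \eqref{round} remain valid. In particular, \eqref{P} is unsolvable, and there
are numbers $\delta_k>0$, strictly decreasing to $0$ and independent of $(p_k)$,
such that $\Lambda_*\ge\delta_k$ outside $H_k$. Finally, choose
$p_k\le F(\delta_{k+1})$. For $\delta_{k+1}\le y'<\delta_k$, we obtain
$P[\Lambda_*\le y']\le P[H_k]\le p_k\le F(y')$.
\end{proof}

\section{Related work}\label{S:lit}
We compare our results first with the theory for convex or absent constraints, and
then with what is known without convexity.

\subsection{The convex case}
The opportunity process and the $L^2$-closure defining admissibility go back to
\v Cern\'y and Kallsen \cite{CK07}. Our constrained setting is that of \cite{CS},
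and Lemma \ref{L:sub} is a variant of the verification and maximality arguments
given there. Without constraints, \v Cern\'y and Czichowsky \cite{CC} have since
shown that $\Lambda_*>0$ a.s.\ is equivalent to a law of one price and already
implies existence. Theorems \ref{T:exp} and \ref{T:sharp} show that this
implication has no extension to any nonconvex cone.

It is known that the Bellman equation can have several solutions and that the
associated feedback strategy need not be admissible; see Example 3.26 in
\cite{CK07}, the counterexample in \cite{CK08} and, for power utility, Frei, Mocha
and Westray \cite{FMW}. Our descents are doubling strategies of the kind used in
\cite{CK07}. The device of stopping two independent exponential martingales so
that mass is lost under one change of measure but not under another is taken from
Delbaen and Schachermayer \cite{DS}. In the quadratic examples just cited, an
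optimal strategy exists, and it is the candidate that is wrong. In ours, the
candidate gives the correct value and there is no optimal strategy.

Uniqueness for the cone-constrained BSDE is proved in \cite{HZ} among solutions
bounded away from $0$, for It\^o models with bounded coefficients. Theorem
\ref{T:pos} enlarges this class as far as tail bounds allow. Other sufficient
conditions for admissibility involve the martingale part of the solution, as in
the verification theorem of Abi Jaber, Miller and Pham \cite{AMP}, and our
sharpness statements do not concern those.

The condition $\int^\infty t^{-2}\log\Phi(t)\,dt=\infty$ is familiar from mappings
of finite distortion, where it marks how far bounded distortion can be relaxed;
see Kauhanen, Koskela, Mal\'y, Onninen and Zhong \cite{KKMOZ}. Here, $1/L$ plays
the role of the distortion. The weights in Lemma \ref{L:adm} are those of the
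classical cut-off argument for sets of zero capacity.

\subsection{The nonconvex case}
In finite discrete time, existence without convexity can be obtained by backward
induction; see Pennanen, Perkki\"o and R\'asonyi \cite{PPR}. In continuous time,
Hu, Imkeller and M\"uller \cite{HIM} treat utility maximisation under closed
constraints with a bounded market price of risk. Nutz \cite{N} derives the Bellman
equation for power utility and general semimartingales, assuming that an optimal
strategy exists.

For quadratic problems with general closed cones, the results of \cite{HZ} have
been extended to Wiener--Poisson models by Hu, Shi and Xu \cite{HSX}. The
coefficients there are bounded, as they are in the recent reflected factor models
of Huang, Shao and Zhang \cite{HSZ}. For unconstrained power utility, boundedness
of the mean-variance tradeoff can be replaced by exponential moments of all
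orders; see Theorem 2.6 in \cite{FMW}. Theorem \ref{T:exp} rules out such a
replacement for nonconvex Markowitz problems, and Corollary \ref{C:main} shows what
can be used instead.

\end{document}
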